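\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\soft}{\operatorname{soft}}

\begin{document}

\title{A Superpolynomial Quantum Speedup for Regularised Reinforcement Learning Under a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known quantum speedups for general Markov Decision Processes (MDPs) under a generative model are polynomial. We show that the speedup is superpolynomial for a standard objective: the expected reward minus a Kullback--Leibler penalty for deviating from a reference policy. Consider any MDP with horizon $H$ and total reward at most $1$, and let the penalty have weight $1/\beta\le1$. We give a gate-efficient quantum algorithm that estimates the optimal value of a state to error $\varepsilon$ with $\widetilde O(He^{\beta/2}/\varepsilon)$ queries, however many states and actions there are. This is optimal for small $\varepsilon$ and long horizons. In contrast, classical algorithms need $H^{\Omega(\beta/\log(2\beta)+\log\log(1/\varepsilon))}$ queries for $\beta\le H^{1/5}$ and $1/H\le\varepsilon\le1/5$, and we give a classical algorithm that nearly matches this exponent. For $\beta=\ln H$ and constant error, the comparison is $\widetilde O(H^{1.5})$ against $H^{\Omega(\log H/\log\log H)}$. A similar separation holds for playing a good policy.
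\end{abstract}

\section{Introduction}

Reinforcement learning (RL) asks how an agent should act in a random environment, usually modelled as a Markov Decision Process (MDP). In many applications the states are far too numerous to list. The agent then starts from a reference policy and tries to improve on it, paying a Kullback--Leibler (KL) penalty for moving away. This objective underlies maximum-entropy RL, control as inference, and the fine-tuning of language models~\cite{geist,levine,ouyang}.

Quantum computers are known to help with MDPs when a simulator of the environment can be run in superposition~\cite{wang,luo,adl,doriguello}. The algorithms replace averages by quantum mean estimation and maxima by quantum search, and their savings are polynomial. Much larger speedups are known for environments built around a problem such as Simon's~\cite{dunjko}, but those algorithms apply only to such environments. It is natural to ask whether one quantum algorithm, correct on all MDPs, can have superpolynomially smaller worst-case cost than every classical one.

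We show that it can for the KL-regularised objective. We also determine the size of the speedup almost exactly: it is quasi-polynomial.

\subsection{Problem Setup}

A time-dependent finite-horizon MDP consists of finite sets $\mathcal S$ and $\mathcal A$ of $S$ states and $A$ actions, a horizon $H$, transition kernels $p_h(\cdot|s,a)$, and rewards $r_h(s,a)\ge0$, for $h=0,\dots,H-1$. We normalise the rewards so that they sum to at most $1$ along every possible trajectory, wherever it starts. Fix a \emph{reference policy} $\mu=(\mu_h)_h$ and an \emph{inverse temperature} $\beta\ge1$. The \emph{regularised value} of a policy $\pi$ is
\begin{align*}
V_h^\pi(s)=\E^\pi\left[\sum_{t=h}^{H-1}\Big(r_t(s_t,a_t)-\frac1\beta\KL\big(\pi_t(\cdot|s_t)\,\|\,\mu_t(\cdot|s_t)\big)\Big)~\Bigg|~s_h=s\right],
\end{align*}
and the \emph{optimal value} is $V_h^\ast=\sup_\pi V_h^\pi$. Given $s_0\in\mathcal S$, the main task is to estimate $V_0^\ast(s_0)$ to additive error $\varepsilon$, with probability at least $2/3$ unless stated otherwise. We also consider \emph{planners}, which are shown the current state of an episode and must choose the next action. In the generative model, $r$ and $\mu$ are known and we count queries to the kernels.

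\paragraph{Classical setting.} The oracle $\mathcal C_{p_h}$ takes any pair $(s,a)$ and returns an independent sample from $p_h(\cdot|s,a)$. Our lower bound holds even if it returns the whole distribution.

\paragraph{Quantum setting.} As in~\cite{wang,doriguello}, the algorithm may apply a unitary
\begin{align*}
\mathcal Q_{p_h}:|s\rangle|a\rangle|\bar0\rangle\mapsto|s\rangle|a\rangle\sum_{s'\in\mathcal S}\sqrt{p_h(s'|s,a)}\,|s'\rangle|\mathrm{garbage}(s,a,s')\rangle
\end{align*}
and its inverse, where the garbage states are arbitrary unit vectors. A reversible circuit for a classical simulator provides such a unitary.

\subsection{Previous Works}

Wang et al.~\cite{wang} initiated the study of quantum algorithms for MDPs under a generative model, and~\cite{luo,adl} treated finite horizons. Our starting point is the work of Doriguello~\cite{doriguello}, who combined quantum mean estimation and maximum finding with a total-variance analysis. For rewards in $[0,1]$ per step, his algorithm finds an $\varepsilon$-optimal policy with $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ queries, against $\widetilde O(H^4SA/\varepsilon^2)$ classically. These algorithms solve the unregularised problem at all states, and their cost is linear in $S$.

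Kearns, Mansour, and Ng~\cite{kearns} showed that planning at one state has a cost independent of $S$, though exponential in the horizon. With entropy regularisation, Grill et al.~\cite{grill} obtained $\widetilde O(\varepsilon^{-4})$ queries for a fixed discount factor, temperature, and action set; see~\cite{meunier,dam} for later developments. In the quantum setting, Sun, Wang, and Blanchet~\cite{sun} estimate nested expectations of constant depth with $\widetilde O(1/\varepsilon)$ queries, and Raat et al.~\cite{raat} evaluate game trees with chance nodes. Both nest one subroutine inside another at every level, so their bounds are exponential in the depth.

The closest precedent for our separation is due to Zhan, Kimmel, and Hassidim~\cite{zkh}. They evaluate Boolean trees of depth $n$, under a promise on the input, with $\operatorname{poly}(n)$ quantum queries, and prove a classical lower bound of $n^{\Omega(\log\log n)}$. Jeffery and Kimmel~\cite{jk} explained such speedups through the effective resistance of series-parallel networks, and Ito and Jeffery~\cite{ij} showed how to estimate effective resistances with span programs. Our algorithm builds on this electrical point of view.

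\subsection{Our Results}

Throughout, $\widetilde O$ and $\widetilde\Omega$ hide factors polynomial in $\beta$ and in the logarithms of the other parameters. Note that $\beta$ is itself logarithmic in $e^{\beta/2}$.

\begin{result}[Theorems~\ref{thm:quantum} and~\ref{thm:quantum_lower}]\label{res:quantum}
There is a quantum algorithm that estimates $V_0^\ast(s_0)$ to error $\varepsilon$ in every MDP with $\widetilde O(He^{\beta/2}/\varepsilon)$ queries, independently of $S$ and $A$. If $\varepsilon\le1/(16\beta)$ and $H\ge2\log_2(e^\beta/\varepsilon)$, then $\widetilde\Omega(He^{\beta/2}/\varepsilon)$ quantum queries are necessary.
\end{result}

The algorithm is efficient in gates as well as in queries. It stores no value function and needs no quantum random access memory.

\begin{result}[Theorems~\ref{thm:classical_lower} and~\ref{thm:classical_upper}]\label{res:classical}
Let $1\le\beta\le H^{1/5}$, $1/H\le\varepsilon\le1/5$, and $A=2$. The classical query complexity of the same problem is at least $H^{\Omega(\beta/\log(2\beta)+\log\log(1/\varepsilon))}$ and at most $H^{O(\beta+\log\log(1/\varepsilon))}$.
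\end{result}

For fixed $\beta$ and $\varepsilon$, the quantum cost is nearly linear in $H$, while the classical exponent of $H$ grows without bound as $\beta$ increases or $\varepsilon$ decreases. Letting either parameter depend on $H$ gives the superpolynomial gaps in Table~\ref{table}. The classical upper bound rules out an exponential gap in this range.

The separation also has a form in which the planner is judged by its ordinary reward. Let $J(\pi)$ be the expected total reward of $\pi$ from $s_0$. Let $\KL(\pi)$ be the expected sum of its KL terms, which is the divergence between the laws of the trajectory under $\pi$ and under $\mu$.

\begin{result}[Corollary~\ref{cor:policy}]\label{res:policy}
Let $4\le K\le H^{1/5}$. A quantum planner earns expected reward at least $\max\{J(\pi):\KL(\pi)\le K\}-2\varepsilon$ with $\widetilde O(AH^{2.5}e^{K/(2\varepsilon)}/\sqrt\varepsilon)$ queries per episode. A classical planner with this guarantee needs $H^{\Omega(K/\log K)}$ queries per episode, already for $A=2$ and $\varepsilon=1/4$.
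\end{result}

\begin{table}[t]
\centering
\caption{Worst-case number of queries to estimate the optimal regularised value of one state, with two actions and arbitrarily many states. Quantum bounds omit logarithmic factors. The first row assumes the parameter ranges of Results~\ref{res:quantum} and~\ref{res:classical}.}
\label{table}
\medskip
\def\arraystretch{1.6}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Setting & Classical upper bound & Classical lower bound & Quantum upper and lower bound\\\hline\hline
General & $H^{O(\beta+\log\log(1/\varepsilon))}$ & $H^{\Omega(\beta/\log(2\beta)+\log\log(1/\varepsilon))}$ & $He^{\beta/2}/\varepsilon$\\\hline
$\beta=1$, $\varepsilon=1/H$ & $H^{O(\log\log H)}$ & $H^{\Omega(\log\log H)}$ & $H^2$\\\hline
$\beta=\ln H$, $\varepsilon=1/(16\ln H)$ & $H^{O(\log H)}$ & $H^{\Omega(\log H/\log\log H)}$ & $H^{1.5}$\\\hline
\end{tabular}}
\end{table}

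\subsection{Review of Techniques}

The function $Z_h=e^{\beta V_h^\ast}$ satisfies $Z_H=1$ and
\begin{align}\label{eq:Z}
Z_h(s)=\sum_{a\in\mathcal A}\mu_h(a|s)\,e^{\beta r_h(s,a)}\prod_{s'\in\mathcal S}Z_{h+1}(s')^{p_h(s'|s,a)}.
\end{align}
If the transitions are deterministic, then $Z_0(s_0)$ is the mean of $c=\exp(\beta\sum_hr_h)$ over a rollout of $\mu$. About $e^\beta$ classical or $e^{\beta/2}$ quantum rollouts estimate it to constant relative error. With random transitions this estimator is wrong, because it credits the agent with lucky outcomes that it cannot choose~\cite{levine}. Equation~\eqref{eq:Z} takes an arithmetic mean over actions but a \emph{geometric} mean over next states. We show that $e^{\beta/2}$ quantum rollouts still suffice, in three steps.

First, a geometric mean is an average of harmonic means. This is a classical identity for the Dirichlet process~\cite{cr}, and in its stick-breaking form~\cite{sethuraman} each harmonic mean needs only logarithmically many samples. The MDP thus becomes a tree of alternating arithmetic and harmonic means. This is a series-parallel electrical network with effective conductance $Z_0(s_0)$.

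Second, the conductance is the minimum of a quadratic energy, as in the theory of laminated materials~\cite{milton}. Here it equals $\min_{e\in\mathcal E}\E[c\,|1+e|^2]$, where $\mathcal E$ is the space of mean-zero martingales that move only at the harmonic steps.

Third, a quantum computer can project onto $\mathcal E$ at the cost of two rollouts. It runs the rollout backwards, checks whether the last register that failed to return to $|\bar0\rangle$ belongs to a harmonic step, and runs the rollout forwards again. The total-variance technique of~\cite{doriguello} uses the orthogonality of martingale increments to bound errors. We apply the same orthogonal decomposition as a quantum operation. What remains is one singular value problem, so no subroutines are nested.

The classical difficulty already appears to second order in $\beta$. To that order, the optimal value is the mean reward under $\mu$ plus $\beta/2$ times the part of the variance that is due to the actions. We construct two MDPs in which the reward is determined by many small increments. The actions cause the increments in one, and the transitions cause them in the other. The increments come from the Wright--Fisher model of population genetics, and tracing lineages backwards~\cite{kingman} shows that a classical algorithm cannot tell the two apart before it meets a birthday collision. This costs a factor $H^{\Omega(1)}$, and stacking $k$ copies costs $H^{\Omega(k)}$.

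\section{Preliminaries}

Let $[n]=\{0,\dots,n-1\}$. We write $\mathbf 1$ for the constant function $1$ and $|\bar0\rangle$ for the all-zero state of a register.

\subsection{Quantum Computation and Query Complexity}

A unitary $W$ is a \emph{block-encoding} of a matrix $B$ if $B=(\langle\bar0|\otimes I)W(|\bar0\rangle\otimes I)$. The following fact is quantum singular value transformation with a polynomial approximation of a rectangle function.

\begin{fact}[Singular value test~\cite{gslw}]\label{fact:svt}
Let $W$ be a block-encoding of $B$ and let $0<\sigma_0<\sigma_1<1$. There are a function $P:[0,1]\to[0,1]$, with $P\ge0.9$ on $[0,\sigma_0]$ and $P\le0.1$ on $[\sigma_1,1]$, and a circuit that accepts any input state $|\psi\rangle$ with probability $\langle\psi|P(\sqrt{B^\dagger B})|\psi\rangle$. The circuit uses $O(1/(\sigma_1-\sigma_0))$ applications of $W$, of $W^\dagger$, and of gates acting on the ancillas.
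\end{fact}

Let $\mathrm R(f)$ and $\mathrm Q(f)$ be the randomised and quantum query complexities, with error $1/3$, of a possibly partial Boolean function $f$. The composition $f\circ g$ applies $g$ to disjoint blocks of the input and $f$ to the results. It is defined when all of these applications are.

\begin{fact}[\cite{hls,reichardt,beals}]\label{fact:qcomp}
Total Boolean functions satisfy $\mathrm Q(f\circ g)=\Omega(\mathrm Q(f)\mathrm Q(g))$. The parity of $L$ bits needs $\Omega(L)$ quantum queries. Deciding whether more than $t$ of $N$ bits equal $1$ needs $\Omega(\sqrt{t(N-t)})$ quantum queries.
\end{fact}

\begin{fact}[Gavinsky, Lee, Santha, and Sanyal~\cite{glss}]\label{fact:rcomp}
There is a universal constant $c_0>0$ such that $\mathrm R(f\circ g)\ge c_0\,\mathrm R(f)\sqrt{\mathrm R(g)}$ for all partial Boolean functions $f$ and $g$.
\end{fact}

The statement in~\cite{glss} uses error $4/9$ for $f$. For Boolean $f$ this changes only the constant.

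\subsection{Background on Regularised Markov Decision Processes}

We often work with the scaled values $F^\pi=\beta V^\pi$ and $F^\ast=\beta V^\ast$. For any functions $F=(F_0,\dots,F_H)$ on $\mathcal S$, let
\begin{align*}
Q_h^F(s,a)=\beta r_h(s,a)+\sum_{s'\in\mathcal S}p_h(s'|s,a)F_{h+1}(s').
\end{align*}
We write $Q^\pi$ and $Q^\ast$ when $F=F^\pi$ and $F=F^\ast$. When $(h,s)$ is clear, we drop it and define, for $Q\in\mathbb R^{\mathcal A}$,
\begin{align*}
\lse(Q)=\ln\sum_a\mu(a)e^{Q(a)}\qquad\text{and}\qquad\soft(Q)(a)=\mu(a)e^{Q(a)-\lse(Q)}.
\end{align*}
The map $\lse$ is monotone and non-expansive in $\|\cdot\|_\infty$. Every distribution $\nu$ on the support of $\mu$ satisfies
\begin{align}\label{eq:gibbs}
\langle\nu,Q\rangle-\KL(\nu\|\mu)=\lse(Q)-\KL(\nu\|\soft(Q)).
\end{align}
Backward induction gives the standard consequences~\cite{geist}. We have $F_h^\ast=\lse(Q_h^\ast)$, which is~\eqref{eq:Z}. The policy $\pi^\ast=\soft(Q^\ast)$ is optimal, $F^\ast$ and $Q^\ast$ take values in $[0,\beta]$, and
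\begin{align}\label{eq:subopt}
F_0^\ast(s_0)-F_0^\pi(s_0)=\E^\pi\sum_{h\in[H]}\KL\big(\pi_h(\cdot|s_h)\|\pi_h^\ast(\cdot|s_h)\big).
\end{align}
The gradient of $\lse$ is $\soft$. Its second derivative in a direction $x$ is a variance of $x$, and hence at most $\|x\|_\infty^2$. Taylor's theorem and Pinsker's inequality then give
\begin{align}\label{eq:stable}
\KL(\soft(Q')\|\soft(Q))\le\tfrac12\|Q'-Q\|_\infty^2,\qquad\|\soft(Q')-\soft(Q)\|_1\le\|Q'-Q\|_\infty.
\end{align}

We need a finite version of the identity of Cifarelli and Regazzini~\cite{cr}. Fix $m\ge1$. Let $u_1,\dots,u_{m-1}$ be independent and uniform on $\{i2^{-m}:i\in[2^m]\}$, and let $u_m=1$. The \emph{stick-breaking weights} are $w_k=u_k\prod_{i<k}(1-u_i)$ for $1\le k\le m$. They sum to $1$.

\begin{lemma}[Geometric means from harmonic means]\label{lem:geometric}
Let $Z^{(1)},\dots,Z^{(m)}$ be independent copies of a random variable $Z\in[1,\kappa]$, independent of the weights. Then
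\begin{align*}
\left|\ln\E\bigg[\Big(\sum_{k=1}^m\frac{w_k}{Z^{(k)}}\Big)^{-1}\bigg]-\E[\ln Z]\right|\le\kappa^22^{2-m}.
\end{align*}
\end{lemma}
\begin{proof}
Let $X_1,X_2,\dots$ be copies of $1/Z$ and let $U_1,U_2,\dots$ be uniform on $[0,1]$, all independent. Put $Y_k=\sum_{j\ge k}U_jX_j\prod_{k\le i<j}(1-U_i)$, which lies in $[1/\kappa,1]$ almost surely. Then $Y_k=U_kX_k+(1-U_k)Y_{k+1}$, where $Y_{k+1}$ has the same law as $Y_k$ and is independent of $(U_k,X_k)$.

For $z\ge0$ let $\varphi(z)=\E[(z+Y_1)^{-1}]$. Since $\int_0^1(ux+(1-u)y)^{-2}\,du=1/(xy)$ for $x,y>0$,
\begin{align*}
-\varphi'(z)=\E[(z+Y_1)^{-2}]=\E[(z+X_1)^{-1}]\,\varphi(z).
\end{align*}
Thus $\varphi(z)\exp(\E\ln(z+X_1))$ is constant, and it tends to $1$ as $z\to\infty$. Taking $z=0$ gives $\E[1/Y_1]=\exp(\E\ln Z)$.

For $k<m$, obtain $u_k$ by rounding $U_k$ down. Let $Y_m'=X_m$ and $Y_k'=u_kX_k+(1-u_k)Y_{k+1}'$, so that $Y_1'=\sum_kw_kX_k\in[1/\kappa,1]$. From
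\begin{align*}
Y_k-Y_k'=(U_k-u_k)(X_k-Y_{k+1}')+(1-U_k)(Y_{k+1}-Y_{k+1}')
\end{align*}
we get $\E|Y_k-Y_k'|\le2^{-m}+\frac12\E|Y_{k+1}-Y_{k+1}'|$, and hence $\E|Y_1-Y_1'|\le2^{2-m}$. So $\E[1/Y_1]$ and $\E[1/Y_1']$ differ by at most $\kappa^22^{2-m}$. Both are at least $1$, so the same bound holds for their logarithms.
\end{proof}

\section{Optimal Values with Quantum Queries}

In this section we describe and analyse our quantum algorithm (Algorithm~\ref{alg}), and then show that it is optimal.

\begin{theorem}\label{thm:quantum}
Let $\beta\ge1$ and $\varepsilon,\delta\in(0,1)$. For every MDP, reference policy, and state $s_0$, Algorithm~\ref{alg} outputs $\widehat V\in[0,1]$ such that $|\widehat V-V_0^\ast(s_0)|\le\varepsilon$ with probability at least $1-\delta$. Its query complexity is
\begin{align*}
O\bigg(\frac{He^{\beta/2}}{\varepsilon}\Big(\beta+\log\frac H\varepsilon\Big)\log\Big(\frac4\varepsilon\Big)\log\Big(\frac{\log(4/\varepsilon)}\delta\Big)\bigg).
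\end{align*}
The same bound holds for the number of coherent evaluations of $r$ and coherent samples from $\mu$. The number of other gates exceeds it by at most a factor polynomial in $\beta$, $\log(H/(\varepsilon\delta))$, and the number of qubits on which these oracles act.
\end{theorem}

\begin{algorithm}[t]
\caption{Quantum algorithm for the optimal regularised value}
\label{alg}
\begin{algorithmic}[1]
\Require Oracles $\{\mathcal Q_{p_h}\}_{h\in[H]}$, rewards $r$, reference policy $\mu$, state $s_0$, parameters $\beta,\varepsilon,\delta$.
\Ensure An estimate of $V_0^\ast(s_0)$ with error at most $\varepsilon$.
\State $m\gets\lceil\log_2(8He^{2\beta}/\varepsilon)\rceil$, $\eta\gets\varepsilon/8$, and $L\gets\lceil\log_2(4/\varepsilon)\rceil$
\State $\sigma_1\gets(1+e^\beta)^{-1/2}$, $\sigma_0\gets\sigma_1\sqrt{1-\eta/2}$, $v_-\gets0$, and $v_+\gets1$
\State Let $\mathcal U$ be the unitary that prepares an extended rollout with $m$ samples per step
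\For{$L$ rounds}
\State $v\gets(v_-+v_+)/2$ and $\lambda\gets e^{\beta v}$
\State Run Fact~\ref{fact:svt} with the matrix $B_\lambda$ of~\eqref{eq:B} on $O(\log(L/\delta))$ copies of $\mathcal U|\bar0\rangle$
\State \textbf{if} more than a quarter of the runs accept \textbf{then} $v_+\gets v$ \textbf{else} $v_-\gets v$
\EndFor
\State \textbf{return} $\widehat V=v_+$
\end{algorithmic}
\end{algorithm}

\begin{proof}
\textbf{Step 1: extended rollouts.} An \emph{extended rollout} is a random sequence $\omega=(\omega_1,\dots,\omega_{2H})$, generated from $s_0$ as follows. For $h=0,\dots,H-1$:
\begin{itemize}
\item The odd entry $\omega_{2h+1}$ contains an action $a_h\sim\mu_h(\cdot|s_h)$, independent samples $s^{(1)},\dots,s^{(m)}$ from $p_h(\cdot|s_h,a_h)$, and fresh stick-breaking variables $u_1,\dots,u_{m-1}$. It also contains the outcomes of measuring all garbage registers in the computational basis. Nothing later depends on these outcomes.
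\item The even entry $\omega_{2h+2}$ is an index $k$ drawn with probability $w_k$. We set $s_{h+1}=s^{(k)}$.
\end{itemize}
Let $c(\omega)=\exp(\beta\sum_hr_h(s_h,a_h))\in[1,e^\beta]$, and let $E_j$ denote conditional expectation given $\omega_1,\dots,\omega_j$. Define $C_{2H}=c$ and
\begin{align*}
C_{j-1}=\begin{cases}E_{j-1}[C_j]&\text{if $j$ is odd},\\ 1/E_{j-1}[1/C_j]&\text{if $j$ is even}.\end{cases}
\end{align*}
By backward induction, $C_{2h}=\exp(\beta\sum_{t<h}r_t(s_t,a_t))\,\widetilde Z_h(s_h)$, where $\widetilde Z_H=1$ and
\begin{align*}
\widetilde Z_h(s)=\sum_a\mu_h(a|s)e^{\beta r_h(s,a)}\,\E\bigg[\Big(\sum_{k=1}^m\frac{w_k}{\widetilde Z_{h+1}(s^{(k)})}\Big)^{-1}~\bigg|~s_h=s,\,a_h=a\bigg].
\end{align*}
Each $\widetilde Z_h(s)$ is an iterated mean of exponentiated total rewards, so it lies in $[1,e^\beta]$. Compare this recursion with~\eqref{eq:Z}. By Lemma~\ref{lem:geometric} and the non-expansiveness of $\lse$ and of expectations, $\|\ln\widetilde Z_h-\ln Z_h\|_\infty$ grows by at most $e^{2\beta}2^{2-m}$ per step. Therefore $\widetilde V:=\beta^{-1}\ln C_0\in[0,1]$ satisfies
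\begin{align}\label{eq:bias}
|\widetilde V-V_0^\ast(s_0)|\le He^{2\beta}2^{2-m}\le\varepsilon/2.
\end{align}

\textbf{Step 2: a variational formula.} Let $\mathcal H$ be the space of complex functions of $\omega$, with norm $\|f\|^2=\E|f|^2$. The operators $E_0,E_1-E_0,\dots,E_{2H}-E_{2H-1}$ are mutually orthogonal projections on $\mathcal H$. Let
\begin{align*}
\Pi=\sum_{j\ge2\text{ even}}(E_j-E_{j-1}),
\end{align*}
and let $\mathcal E$ be its range. We claim that
\begin{align}\label{eq:variational}
\min_{e\in\mathcal E}\E\big[c\,|\alpha+e|^2\big]=C_0|\alpha|^2\qquad\forall\alpha\in\mathbb C.
\end{align}
The functions $f=\alpha+e$ are exactly those whose martingale $f_j=E_jf$ has $f_0=\alpha$ and $f_j=f_{j-1}$ for all odd $j$. For odd $j$ we thus have $E_{j-1}[C_j|f_j|^2]=C_{j-1}|f_{j-1}|^2$. For even $j$, the Cauchy--Schwarz inequality gives
\begin{align*}
|f_{j-1}|^2\le E_{j-1}[C_j|f_j|^2]\;E_{j-1}[1/C_j],\qquad\text{that is,}\qquad E_{j-1}[C_j|f_j|^2]\ge C_{j-1}|f_{j-1}|^2.
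\end{align*}
Equality holds for the choice $f_j=f_{j-1}C_{j-1}/C_j$, which has conditional mean $f_{j-1}$ as required. Taking expectations and chaining over $j$ proves~\eqref{eq:variational}.

\textbf{Step 3: a spectral test.} For a guess $\lambda>0$ of $C_0$, define
\begin{align}\label{eq:B}
D_\lambda=\frac{E_0}{\sqrt{1+\lambda}}+\Pi,\qquad M_\lambda=D_\lambda(1+c)D_\lambda,\qquad B_\lambda=\sqrt{\frac{1+c}{1+e^\beta}}\;D_\lambda,
\end{align}
where functions of $\omega$ act by multiplication. Then $B_\lambda^\dagger B_\lambda=\sigma_1^2M_\lambda$. The subspace $\mathcal K=\mathbb C\mathbf 1\oplus\mathcal E$ is the range of $D_\lambda$, so it is invariant under $M_\lambda$. Write $g\in\mathcal K$ as $g=\sqrt{1+\lambda}\,\alpha+e$ with $e\in\mathcal E$. Then $D_\lambda g=\alpha+e$ and $\|g\|^2=(1+\lambda)|\alpha|^2+\|e\|^2$, which gives
\begin{align}\label{eq:form}
\langle g,M_\lambda g\rangle-\|g\|^2=\E\big[c\,|\alpha+e|^2\big]-\lambda|\alpha|^2.
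\end{align}
Whenever~\eqref{eq:form} is negative, $c\ge1$ implies $|\alpha|^2+\|e\|^2\le\lambda|\alpha|^2$, and so
\begin{align}\label{eq:overlap}
\|g\|^2\le2\lambda|\alpha|^2\le2|\langle\mathbf 1,g\rangle|^2.
\end{align}

If $C_0\ge\lambda$, then~\eqref{eq:variational} and~\eqref{eq:form} show that every eigenvalue of $M_\lambda$ on $\mathcal K$ is at least $1$. The test of Fact~\ref{fact:svt} then accepts the unit vector $\mathbf 1\in\mathcal K$ with probability at most $0.1$.

If $C_0\le(1-\eta)\lambda$, take $\alpha=1$ and the minimiser $e$ in~\eqref{eq:variational}. Then~\eqref{eq:form} is at most $-\eta\lambda$, and $\|g\|^2\le2\lambda$ by~\eqref{eq:overlap}. So the least eigenvalue of $M_\lambda$ on $\mathcal K$ is at most $1-\eta/2$. Applying~\eqref{eq:overlap} to a corresponding unit eigenvector shows that its squared overlap with $\mathbf 1$ is at least $1/2$. The test therefore accepts $\mathbf 1$ with probability at least $0.45$.

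\textbf{Step 4: implementation.} Use one register for each entry of $\omega$. Let $\mathcal U_j$ act on register $j$, using the earlier registers only as controls, and prepare from $|\bar0\rangle$ a superposition whose squared amplitudes are the conditional law of $\omega_j$. For $j=2h+1$ it makes $m$ calls to $\mathcal Q_{p_h}$, on copies of $(s_h,a_h)$ kept inside register $j$. For even $j$ it makes no queries. Thus $\mathcal U=\mathcal U_{2H}\cdots\mathcal U_1$ makes $Hm$ queries.

Write $\mathcal U|\bar0\rangle=\sum_\omega\psi(\omega)|\omega\rangle$. The map $f\mapsto|f\rangle=\sum_\omega\psi(\omega)f(\omega)|\omega\rangle$ is an isometry on $\mathcal H$. It sends $\mathbf 1$ to $\mathcal U|\bar0\rangle$ and turns multiplication by $c$ into a diagonal matrix. On basis states with $\psi(\omega)=0$ we clip $c$ to $[1,e^\beta]$.

Let $P_j$ project onto the states whose registers $j+1,\dots,2H$ are all zero. Since $\mathcal U_1,\dots,\mathcal U_j$ commute with $P_j$,
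\begin{align*}
\mathcal UP_j\mathcal U^\dagger=\sum_{\omega_{\le j}}|\omega_{\le j}\rangle\langle\omega_{\le j}|\otimes|\chi(\omega_{\le j})\rangle\langle\chi(\omega_{\le j})|,
\end{align*}
where $|\chi(\omega_{\le j})\rangle$ is the state that $\mathcal U_{2H}\cdots\mathcal U_{j+1}$ prepares after the prefix $\omega_{\le j}$. Its squared amplitudes are the conditional law of the remaining entries. Hence
\begin{align*}
\mathcal UP_j\mathcal U^\dagger|f\rangle=|E_jf\rangle\qquad\forall f\in\mathcal H.
\end{align*}
Now $P_j-P_{j-1}$ projects onto the basis states whose last non-zero register is $j$. So $D_\lambda$ is realised by $\mathcal Ud_\lambda\mathcal U^\dagger$, where $d_\lambda$ is diagonal with entries
\begin{align*}
d_\lambda(\omega)=\begin{cases}(1+\lambda)^{-1/2}&\text{if all registers are zero},\\1&\text{if the last non-zero register has even index},\\0&\text{otherwise}.\end{cases}
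\end{align*}
A diagonal matrix with entries in $[0,1]$ is block-encoded by computing the entry, rotating an ancilla qubit, and uncomputing. We obtain a block-encoding with two ancillas and one use each of $\mathcal U$ and $\mathcal U^\dagger$. The encoded matrix and its adjoint preserve the image of $\mathcal H$, where they act as $B_\lambda$ and $B_\lambda^\dagger$.

\textbf{Step 5: error and cost.} By Hoeffding's inequality, with probability at least $1-\delta$ the algorithm sets $v_+\gets v$ only when $C_0<\lambda$, and $v_-\gets v$ only when $C_0>(1-\eta)\lambda$. Since $-\ln(1-\eta)\le\varepsilon/4$ and $\beta\ge1$, it maintains $v_--\varepsilon/4\le\widetilde V\le v_+$. At the end $v_+-v_-\le\varepsilon/4$, and~\eqref{eq:bias} gives $|\widehat V-V_0^\ast(s_0)|\le\varepsilon$.

We have $\sigma_1-\sigma_0\ge\eta\sigma_1/4$, so one test uses $O(e^{\beta/2}/\varepsilon)$ applications of $\mathcal U$ and $\mathcal U^\dagger$. There are $O(L\log(L/\delta))$ tests, which gives the query bound. Each block-encoding also uses $O(H)$ calls to $r$ and $\mu$. The remaining work is copying, zero tests, arithmetic, and rotations on the $2H$ registers. It suffices to perform each rotation with error inverse polynomial in $1/\delta$ and the query bound, which gives the gate count.
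\end{proof}

\begin{theorem}\label{thm:quantum_lower}
Let $\beta\ge1$, $\varepsilon\le1/(16\beta)$, and $H\ge2\log_2(e^\beta/\varepsilon)$. Estimating $V_0^\ast(s_0)$ to error $\varepsilon$ requires $\Omega(He^{\beta/2}/(\beta\varepsilon))$ quantum queries, even with two actions, uniform $\mu$, and deterministic transitions.
\end{theorem}
\begin{proof}
Let $t=\lfloor1/(16\beta\varepsilon)\rfloor$, choose $N=2^d$ with $te^\beta\le N<2te^\beta$, and let $L=H-d-1\ge H/2$. Given $x\in\{0,1\}^{N\times L}$, consider the following MDP. The first $d$ actions select a row of $x$. The next $L$ transitions add the entries of this row, one at a time, to a parity bit stored in the state. The last step pays that bit. A query to this MDP can be simulated with $O(1)$ queries to $x$.

If $\ell$ rows have odd parity, then $V_0^\ast(s_0)=\beta^{-1}\ln(1+(e^\beta-1)\ell/N)$, which increases with $\ell$. Since $N\le4t(e^\beta-1)$, the values at $\ell=t$ and $\ell=t+1$ differ by at least
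\begin{align*}
\frac1\beta\ln\Big(1+\frac1{5t}\Big)\ge\frac1{6\beta t}>2\varepsilon.
\end{align*}
An estimate therefore decides whether $\ell>t$. By Fact~\ref{fact:qcomp}, this takes $\Omega(L\sqrt{t(N-t)})=\Omega(Hte^{\beta/2})$ queries.
\end{proof}

\section{Optimal Values with Classical Queries}

We now prove Result~\ref{res:classical}, starting with the lower bound.

\subsection{Lower Bound}

\begin{theorem}\label{thm:classical_lower}
Let $H$ be sufficiently large, $1\le\beta\le H^{1/5}$, and $1/H\le\varepsilon\le1/5$. Every classical algorithm that estimates $V_0^\ast(s_0)$ to error $\varepsilon$ needs
\begin{align*}
H^{\Omega(\beta/\log(2\beta)+\log\log(1/\varepsilon))}
\end{align*}
queries. This holds with two actions and uniform $\mu$, even if a query returns all of $p_h(\cdot|s,a)$.
\end{theorem}

The proof uses the following gadget. Let $n\ge4$ be a power of two, and put
\begin{align*}
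N=n^n,\qquad T=n^2,\qquad\zeta=ne^{-n}.
\end{align*}
Let $\rho\in[2\zeta,1/2]$ be such that $\rho n$ is an integer. The gadget is a tree with $T$ rounds. In round $t$ the agent chooses $a_t\in[N]$, spelled out as $\log_2N$ binary actions. The environment then draws $b_t\in[N]$ uniformly. The state is the whole history, and $v_t=(a_1,b_1,\dots,a_t,b_t)$ denotes the node reached after round $t$. The gadget takes $n^3\log_2n$ time steps. Its transitions are known, but each leaf $v_T$ carries an unknown bit $z(v_T)$.

To generate these bits, we attach one of the $N$ maps $[n]\to[n]$ to each node $v_t$ with $t\ge1$. There are two types of labelling.
\begin{itemize}
\item \textbf{Type 1 (the agent picks the map).} Each $v_{t-1}$ has its own uniformly random bijection from $[N]$ to the set of maps. The map at $v_t$ is the image of $a_t$.
\item \textbf{Type 0 (the environment picks the map).} Each pair $(v_{t-1},a_t)$ has its own such bijection. The map at $v_t$ is the image of $b_t$.
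\end{itemize}
Each leaf also receives an independent uniform index $x_T\in[n]$. If $\phi_1,\dots,\phi_T$ are the maps on the path to the leaf, we set
\begin{align*}
x_{t-1}=\phi_t(x_t)\quad(t=T,\dots,1),\qquad z(v_T)=1\iff x_0<\rho n.
\end{align*}
One may picture a population of $n$ individuals at each node, where $\phi_t$ assigns parents and the bit is inherited from the root. Let $\mathcal D_\theta$ be the law of the labelling $z$ under type $\theta$. We say that $z$ has type $\theta$ if it lies in the support of $\mathcal D_\theta$.

\begin{lemma}[Values of the gadget]\label{lem:values}
\leavevmode
\begin{enumerate}
\item[(i)] If $z$ has type $0$, every policy reaches a leaf labelled $1$ with probability at most $\rho+\zeta$. If $z$ has type $1$, some policy $\pi$ with $\KL(\pi)\le\ln(2/\rho)$ reaches such a leaf with certainty.
\item[(ii)] Give the leaves labelled $0$ and $1$ the scaled values $y_0\le y_1$. For some $\rho'$ with $|\rho'-\rho|\le\zeta$, the optimal scaled value of the root is $(1-\rho')y_0+\rho'y_1$ if $z$ has type $0$, and $\ln((1-\rho')e^{y_0}+\rho'e^{y_1})$ if $z$ has type $1$.
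\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi=\phi_1\circ\dots\circ\phi_T$. Let $z_-$ be the indicator that $\Phi$ is constant with value less than $\rho n$. Let $z_+$ be $1$ unless $\Phi$ is constant with value at least $\rho n$, and $0$ in that case. Both depend only on the maps, and $z_-\le z\le z_+$ at every leaf.

Suppose that the maps are independent and uniform. Two distinct points then have distinct images under $\Phi$ with probability $(1-1/n)^T\le e^{-n}$. So $\Phi$ is constant except with probability at most $\zeta$, and by symmetry its value is then uniform. Hence $\E z_-\ge\rho-\zeta$ and $\E z_+\le\rho+\zeta$. From now on, fix bijections and leaf indices that generate $z$.

(i) In type $0$, the maps along a trajectory are independent and uniform under every policy, which gives the first claim. In type $1$, under the uniform policy, the variables $\phi_1,b_1,\dots,\phi_T,b_T$ are independent and uniform. Conditioning on $z_-=1$ leaves each $b_t$ uniform given the past. The conditioned law is therefore the trajectory law of a policy. Its divergence from the unconditioned law is $\ln(1/\E z_-)\le\ln(2/\rho)$.

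(ii) First suppose that the leaf value $y$ depends only on $\phi_1,\dots,\phi_T$. By backward induction, the optimal value at $v_t$ depends only on $\phi_1,\dots,\phi_t$. In type $0$, all choices of $a_t$ have the same value, and the root has value $\E y$. In type $1$, all outcomes $b_t$ have the same value, and the root has value $\ln\E e^y$. Apply this to $y_{z_-}$ and $y_{z_+}$. The optimal value is monotone in the leaf values, so the claim follows by continuity in $\rho'$.
\end{proof}

By (i), no labelling has both types. We can thus define a partial Boolean function by $f(z)=\theta$ if $z$ has type $\theta$.

\begin{lemma}[The type is hidden]\label{lem:hidden}
$\mathrm R(f)\ge\sqrt{n/3}$.
\end{lemma}
\begin{proof}
Consider a deterministic algorithm that adaptively queries $q$ distinct leaves. We even show it the whole sequence $x_T^j,\dots,x_0^j$ for its $j$th leaf, whose path we denote by $(v_t^j)_t$. It suffices to prove that its views under the two types are within total variation distance $q^2/n$.

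First replace every random bijection by a random function, and draw each map when it is first needed. A bijection and a function can be coupled to agree unless the same map is drawn twice in one round. For each type, this changes the view by at most $T\binom q2/N$.

After this replacement, we can generate the indices one at a time. The index $x_T^j$ is a fresh uniform element of $[n]$. For $t=T,\dots,1$, the index $x_{t-1}^j$ is copied from $x_{t-1}^i$ if some earlier query $i$ \emph{matches} $j$ in round $t$, and is fresh otherwise. In type $0$, a match means that the two queries agree on $(v_{t-1},a_t,b_t,x_t)$. In type $1$, it means that they agree on $(v_{t-1},a_t,x_t)$.

Let $t(i,j)$ be the first round in which the paths of queries $i$ and $j$ differ. Say that the two queries \emph{collide} if $x_t^i=x_t^j$ at $t=t(i,j)$. A match of type $1$ that is not a match of type $0$ is a collision. So the two processes, run with the same fresh indices, agree unless the process of type $0$ contains a collision.

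In that process, take a collision between $i<j$ with $j$ minimal, and let $t=t(i,j)$. Suppose that $x_t^j$ was copied from an earlier query $i'$. Then $v_{t+1}^{i'}=v_{t+1}^j$, so $i'\ne i$ and $t(i,i')=t$. Also $x_t^{i'}=x_t^j=x_t^i$. Thus $i$ and $i'$ collide, contradicting minimality. Hence $x_t^j$ is fresh. For each pair $i<j$, both $t(i,j)$ and $x_{t(i,j)}^i$ are fixed before any index of query $j$ is drawn. A fresh index therefore causes this pair to collide with probability at most $1/n$.

Since $2T/N\le1/n$, the total distance is at most $\binom q2(2T/N+1/n)\le q^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical_lower}]
Let $n$ be the power of two in $(H^{1/4}/2,H^{1/4}]$, so that $\zeta\le H^{-2}$ for large $H$. For $1\le k\le H^{1/5}$, stack $k$ layers of gadgets, making each leaf of one layer the root of a new gadget. Each leaf of the last layer moves deterministically to a state \textsf{win} or \textsf{lose}, according to an input bit. Only \textsf{win} pays a reward, and both states lead to an absorbing state with no reward. This takes $kn^3\log_2n+2\le H$ steps.

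We take the input bits from the domain of the $k$-fold composition $f^{\circ k}$. A query to the MDP reveals at most one of them. By Lemma~\ref{lem:hidden} and repeated use of Fact~\ref{fact:rcomp} on $f^{\circ j}=f^{\circ(j-1)}\circ f$, for large $H$,
\begin{align}\label{eq:composed}
\mathrm R(f^{\circ k})\ge\big(c_0(n/3)^{1/4}\big)^{k-1}\sqrt{n/3}\ge H^{k/17}.
\end{align}
It remains to choose $k$ and $\rho$ so that an estimate of the value determines $f^{\circ k}$.

\textbf{Case I: large $\beta$.} Suppose $\beta\ge14$, and let $k$ be the largest integer with $k\ln(32k)\le\beta/4$. Then $k=\Theta(\beta/\log\beta)$. Let \textsf{win} pay $1$, and let $\rho$ be the power of two in $(1/(16k),1/(8k)]$. For large $H$ we have $n\ge16k$ and $\rho\ge2\zeta$, so this choice is admissible. We apply Lemma~\ref{lem:values}(i) layer by layer.

If $f^{\circ k}=1$, some policy moves with certainty from each subinstance of Boolean value $1$ to another one. If $f^{\circ k}=0$, then under any policy, each layer leads from a subinstance of value $0$ to one of value $1$ with probability at most $2\rho$. Therefore
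\begin{align}\label{eq:dichotomy}
\begin{aligned}
f^{\circ k}=1&\implies J(\pi)=1\text{ and }\KL(\pi)\le k\ln(32k)\text{ for some }\pi,\\
f^{\circ k}=0&\implies J(\pi)\le2\rho k\le1/4\text{ for all }\pi.
\end{aligned}
\end{align}
So $V_0^\ast(s_0)\ge3/4$ in the first case and $V_0^\ast(s_0)\le1/4$ in the second. Error $1/5$ distinguishes them.

\textbf{Case II: small $\varepsilon$.} Suppose $\beta\varepsilon\le1/100$, and let $k=\lfloor\log_2\log_{10}(1/(\beta\varepsilon))\rfloor$. Let \textsf{win} pay $1/\beta$, and let $\rho=1/2$. Define $y_0^{(0)}=0$, $y_1^{(0)}=1$, and
\begin{align*}
y_0^{(j+1)}=\frac{y_0^{(j)}+y_1^{(j)}}2,\qquad y_1^{(j+1)}=\ln\frac{e^{y_0^{(j)}}+e^{y_1^{(j)}}}2.
\end{align*}
The gaps $g_j=y_1^{(j)}-y_0^{(j)}$ lie in $(0,1]$ and satisfy $g_{j+1}=\ln\cosh(g_j/2)\ge g_j^2/10$. Thus $g_k\ge10\cdot10^{-2^k}\ge10\beta\varepsilon$.

When $y_1-y_0\le1$, both expressions in Lemma~\ref{lem:values}(ii) are $2$-Lipschitz in $\rho'$. By induction and non-expansiveness, a subinstance with $j$ layers and Boolean value $\theta$ has scaled value within $2j\zeta$ of $y_\theta^{(j)}$. The values $V_0^\ast(s_0)$ for the two answers are thus separated by at least $(g_k-4k\zeta)/\beta>2\varepsilon$, where we used $\varepsilon\ge1/H$.

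Finally, let $\Lambda=\beta/\log(2\beta)+\log\log(1/\varepsilon)$. If $\beta\le\varepsilon^{-1/2}$, then the $k$ of Case II is $\log_2\log(1/\varepsilon)-O(1)$. Otherwise $\Lambda=O(\beta/\log(2\beta))$. So once $\Lambda$ exceeds an absolute constant, one of the two cases applies with $k=\Omega(\Lambda)$, and~\eqref{eq:composed} proves the theorem. For bounded $\Lambda$, an MDP that computes and pays the parity of $H-1$ bits already requires $\Omega(H)$ queries.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{thm:classical_upper}
Let $\beta\ge1$ and $\varepsilon\le1/5$. There is a classical algorithm that estimates $V_0^\ast(s_0)$ to error $\varepsilon$ with $(AH\beta/\varepsilon)^{O(\beta+\log\log(1/\varepsilon))}$ queries.
\end{theorem}

The algorithm is soft policy iteration, evaluated by nested sampling. Its local quadratic convergence is known~\cite{cen}. We need a global rate that does not depend on the horizon.

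\begin{lemma}\label{lem:iteration}
Suppose that $F_H=0$, and that $F_h\le\lse(Q_h^F)$ and $F_h^\ast-F_h\le w$ at every state and time. Then $\pi=\soft(Q^F)$ satisfies $F^\ast-F^\pi\le w-1+e^{-w}$.
\end{lemma}
\begin{proof}
By monotonicity, $\Delta:=F^\ast-F$ takes values in $[0,w]$. The function $\psi(x)=x-e^{-w}(e^x-1)$ is concave and increasing on $[0,w]$, with $\psi(0)=0$ and $\psi(w)=w-1+e^{-w}$. We prove $F_h^\ast-F_h^\pi\le\psi(\Delta_h)$ by backward induction, the case $h=H$ being trivial.

Fix $(h,s)$. Let $d(a)=Q^\ast(a)-Q^F(a)$, which is the mean of $\Delta_{h+1}$ after action $a$. Let
\begin{align*}
\bar d=F_h^\ast(s)-\lse(Q^F)=\ln\sum_a\pi(a)e^{d(a)},
\end{align*}
so that $0\le\bar d\le\Delta_h(s)$. The induction hypothesis and Jensen's inequality give $Q^\ast(a)-Q^\pi(a)\le\psi(d(a))$. By~\eqref{eq:gibbs}, $F_h^\pi(s)=\lse(Q^F)+\langle\pi,Q^\pi-Q^F\rangle$. Hence
\[
F_h^\ast(s)-F_h^\pi(s)\le\bar d+\sum_a\pi(a)\big(\psi(d(a))-d(a)\big)=\bar d-e^{-w}(e^{\bar d}-1)=\psi(\bar d)\le\psi(\Delta_h(s)).\qedhere
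\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical_upper}]
Put $\xi=\varepsilon/(40H\beta)$ and $M=\lceil(3AH\beta/\xi)^2\rceil$. We define randomised procedures $\mathsf{Act}_k(h,s)$ that return a distribution $\widehat\pi$ on actions, starting with $\mathsf{Act}_0(h,s)=\mu_h(\cdot|s)$.

A \emph{level-$k$ rollout} calls $\mathsf{Act}_k$ with fresh randomness at every state it visits and draws its action from the result. It returns the sum of $\beta r-\KL(\widehat\pi\|\mu)$ along the way. Let $F_h^{(k)}(s)$ be its mean from $(h,s)$, and let $Q^{(k)}=Q^{F^{(k)}}$. By~\eqref{eq:gibbs}, $F_h^{(k)}\le\lse(Q_h^{(k)})$.

The procedure $\mathsf{Act}_{k+1}(h,s)$ estimates each $Q_h^{(k)}(s,a)$ by the average of $M$ samples, each using one transition followed by a level-$k$ rollout. It clips the estimates to $[-\beta,\beta]$ to obtain $\widehat Q$, and returns $\soft(\widehat Q)$. All KL terms are then at most $2\beta$, so every sample has absolute value at most $3H\beta$.

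We show that $F^\ast-F^{(k)}\le w_k$, where $w_0=\beta$ and $w_{k+1}=w_k-1+e^{-w_k}+\varepsilon/10$. Note that $w_{k+1}\le w_k-1/2$ when $w_k\ge1$, and $w_{k+1}\le w_k^2/2+\varepsilon/10\le0.6$ when $w_k\le1$. In particular $w_k\le\beta$ for all $k$. The claim holds for $k=0$.

Assume the claim for $k$, and let $\pi=\soft(Q^{(k)})$. By Lemma~\ref{lem:iteration}, $F^\ast-F^\pi\le w_k-1+e^{-w_k}$. Both $Q^{(k)}$ and $Q^\pi$ thus take values in $[-\beta,\beta]$, and $\E\|\widehat Q-Q^{(k)}\|_\infty\le3AH\beta/\sqrt M\le\xi$. By~\eqref{eq:stable} and the identity $\KL(\soft(Q)\|\mu)=\langle\soft(Q),Q\rangle-\lse(Q)$,
\begin{align*}
\E|\langle\widehat\pi-\pi,Q^\pi\rangle|\le\beta\xi,\qquad\E|\KL(\widehat\pi\|\mu)-\KL(\pi\|\mu)|\le(\beta+2)\xi.
\end{align*}
Backward induction over $h$ gives $|F^{(k+1)}-F^\pi|\le4H\beta\xi=\varepsilon/10$, which proves the claim for $k+1$.

Since $w^2/2+\varepsilon/10\le\max\{w^2,\varepsilon/5\}$, we reach $w_k\le\varepsilon/5$ for some $k=O(\beta+\log\log(1/\varepsilon))$. We output the average of $M$ level-$k$ rollouts from $s_0$, divided by $\beta$. By Chebyshev's inequality, its error is at most $\varepsilon$ with probability at least $2/3$. Each level multiplies the number of queries by $O(AHM)$, which gives the stated bound.
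\end{proof}

\section{Near-Optimal Policies}

Finally, we transfer the separation from estimating a value to choosing actions.

\begin{corollary}\label{cor:policy}
Let $\beta\ge1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a quantum planner that makes $\widetilde O(AH^{2.5}e^{\beta/2}/\sqrt\varepsilon)$ queries per episode and whose policy $\bar\pi$ satisfies $V_0^{\bar\pi}(s_0)\ge V_0^\ast(s_0)-\varepsilon$. For $K\ge1$, taking $\beta=K/\varepsilon$ gives
\begin{align}\label{eq:compete}
J(\bar\pi)\ge\max\{J(\pi):\KL(\pi)\le K\}-2\varepsilon.
\end{align}
\item[(ii)] Let $H$ be sufficiently large and $4\le K\le H^{1/5}$. A classical planner that achieves~\eqref{eq:compete} with $\varepsilon=1/4$ on all two-action MDPs with uniform $\mu$ needs $H^{\Omega(K/\log K)}$ queries per episode.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The number $Q_h^\ast(s,a)/\beta$ is the optimal value of the MDP started at $(h,s)$, with $\mu_h(\cdot|s)$ replaced by the point mass at $a$. At $(h,s)$, the planner estimates it for every $a$ using Theorem~\ref{thm:quantum}, with error $\xi=\sqrt{\varepsilon/(H\beta)}$ and failure probability $\xi^2/A$. This costs $\widetilde O(AHe^{\beta/2}/\xi)$ queries per step. The scaled estimates satisfy $\E\|\widehat Q-Q^\ast\|_\infty^2\le2\beta^2\xi^2$.

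The planner draws its action from $\soft(\widehat Q)$, so its policy is $\bar\pi=\E\soft(\widehat Q)$. By convexity and~\eqref{eq:stable}, $\KL(\bar\pi\|\pi^\ast)\le\beta^2\xi^2$ at every state. Then~\eqref{eq:subopt} gives $V_0^\ast(s_0)-V_0^{\bar\pi}(s_0)\le H\beta\xi^2=\varepsilon$. For every policy $\pi$ it follows that
\begin{align*}
J(\bar\pi)\ge V_0^{\bar\pi}(s_0)\ge V_0^\pi(s_0)-\varepsilon=J(\pi)-\KL(\pi)/\beta-\varepsilon,
\end{align*}
which implies~\eqref{eq:compete}.

(ii) Use the MDP of Case I in the proof of Theorem~\ref{thm:classical_lower}, with the largest $k$ such that $k\ln(32k)\le K$. By~\eqref{eq:dichotomy}, the planner wins with probability at least $1/2$ if $f^{\circ k}=1$, and at most $1/4$ if $f^{\circ k}=0$. The latter bound also covers planners with memory, because the maps in a gadget of type $0$ are uniform however the actions are chosen. Simulating an episode takes one query beyond those of the planner, and a constant number of independent episodes determines $f^{\circ k}$. The claim follows from~\eqref{eq:composed}.
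\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{adl} A.~Ambainis, J.~F. Doriguello, and D.~Lim. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854, 2025.

\bibitem{beals} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70(4), 2022.

\bibitem{cr} D.~M. Cifarelli and E.~Regazzini. Distribution functions of means of a Dirichlet process. \emph{Annals of Statistics}, 18(1), 1990.

\bibitem{dam} T.~Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.

\bibitem{doriguello} J.~F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.

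\bibitem{dunjko} V.~Dunjko, Y.-K. Liu, X.~Wu, and J.~M. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv:1710.11160, 2017.

\bibitem{glss} D.~Gavinsky, T.~Lee, M.~Santha, and S.~Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. In \emph{ICALP}, 2019.

\bibitem{geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.

\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. Full version: arXiv:1806.01838.

\bibitem{grill} J.-B. Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos, and M.~Valko. Planning in entropy-regularized Markov decision processes and games. In \emph{NeurIPS}, 2019.

\bibitem{hls} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek. Negative weights make adversaries stronger. In \emph{STOC}, 2007.

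\bibitem{ij} T.~Ito and S.~Jeffery. Approximate span programs. \emph{Algorithmica}, 81(6), 2019.

\bibitem{jk} S.~Jeffery and S.~Kimmel. Quantum algorithms for graph connectivity and formula evaluation. \emph{Quantum}, 1:26, 2017.

\bibitem{kearns} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.

\bibitem{kingman} J.~F.~C. Kingman. On the genealogy of large populations. \emph{Journal of Applied Probability}, 19A, 1982.

\bibitem{levine} S.~Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

\bibitem{luo} B.~Luo, Y.~Huang, J.~Allcock, X.~Lin, S.~Zhang, and J.~C.~S. Lui. Quantum algorithms for finite-horizon Markov decision processes. In \emph{ICML}, 2025.

\bibitem{meunier} M.~Meunier, C.~Reisinger, and Y.~Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. Preprint, 2025.

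\bibitem{milton} G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{ouyang} L.~Ouyang et al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

\bibitem{raat} M.~Raat, M.~Incerti-Medici, J.~R. Wootton, E.~van Nieuwenburg, and D.~Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511, 2026.

\bibitem{reichardt} B.~W. Reichardt. Reflections for quantum query algorithms. In \emph{SODA}, 2011.

\bibitem{sethuraman} J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4(2), 1994.

\bibitem{sun} Y.~Sun, G.~Wang, and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

\bibitem{wang} D.~Wang, A.~Sundaram, R.~Kothari, A.~Kapoor, and M.~Roetteler. Quantum algorithms for reinforcement learning with a generative model. In \emph{ICML}, 2021.

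\bibitem{zkh} B.~Zhan, S.~Kimmel, and A.~Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. In \emph{ITCS}, 2012.
\end{thebibliography}

\end{document}
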